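# Side constraints and subdeterminants in extended formulations for stochastic lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs that solve stochastic uncapacitated lot-sizing on a given $n$-node scenario tree for all nonnegative costs. For fixed $\varepsilon>0$ and large $n$, we give one of polynomial size that is a network flow problem with at most $n^{1+\varepsilon}$ side constraints and subdeterminants at most $2^{n^{1+\varepsilon}}$. The exponent 1 is best possible in both bounds. With at most $n^{1-\varepsilon}$ arbitrary side constraints, a network needs size $n^{\Omega(\varepsilon^2\log n)}$ in the worst case. So does any formulation with subdeterminants at most $2^{n^{1-\varepsilon}}$ that has integer data, has integer optimal solutions, and expresses the setups with integer coefficients. For a fixed number $T\ge3$ of periods, totally unimodular formulations of this integer kind have optimal worst-case size $n^{T-1-o(1)}$.

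*Keywords:* Stochastic programming; Lot-sizing; Extended formulation; Side constraints; Subdeterminants

## 1. Introduction

Deterministic uncapacitated lot-sizing can be written as a shortest path problem, which gives it a small network flow formulation [2]. This paper measures how much of that network structure survives when the data are uncertain.

In the scenario-tree model [5], the tree has node set $\mathcal V$, $n=|\mathcal V|$ nodes and $T$ periods. Node $i$ has parent $i^-$, children $\mathcal C(i)$, descendants $\mathcal V(i)$ (including $i$) and demand $d_i\ge0$. We write $d_{1i}$ for the total demand on the path from the root 1 to $i$. With zero initial inventory and a constant $M\ge\max_i d_{1i}$, the stochastic uncapacitated lot-sizing problem (SULS) is

$$\min\sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i+h_is_i)$$
$$\text{s.t. } s_{i^-}+x_i=d_i+s_i,\quad 0\le x_i\le My_i,\quad s_i\ge0,\quad y_i\in\{0,1\},\qquad i\in\mathcal V.$$

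Here $x$, $y$ and $s$ are production, setups and inventory. We call a feasible $(x,y,s)$ a *plan*, and write $\mathrm{OPT}(c)$ for the optimal value under costs $c=(\alpha,\beta,h)\ge0$.

Guan and Miller [6] solved SULS by dynamic programming. Zhao and Guan [12] dualized the recursion and obtained a formulation with $O(n^3)$ variables, $O(n^2)$ equations and binary extreme points. It describes a flow in a hypergraph, as in [10], because one decision feeds all children of a node. Hadamard's inequality bounds its subdeterminants by $2^{O(n^2\log n)}$. We ask how much closer to a network a formulation of polynomial size can be.

A *formulation* of size $m$ is a polyhedron $Q=\{z\in\mathbb R^m_+:Az=b\}$ with an affine map $\pi$ into the $(x,y,s)$-space. It may depend on the tree and the demands, but not on the costs. It is *exact* if $\min_{z\in Q}c\cdot\pi(z)=\mathrm{OPT}(c)$ for all $c\ge0$. We consider two kinds of exact formulation.

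- In a *network formulation with $k$ side constraints*, all but $k$ rows of $A$ form the incidence matrix of a digraph. The other rows, $b$ and $\pi$ are arbitrary and real. This covers arc capacities (one more node and arc each) and inequality side constraints (the slack is a loop).
- In an *integer formulation*, $A$, $b$ and the coefficients of the $y$-part of $\pi$ are integers, and each of the above minima is attained at an integer point. We write $\Delta\ge1$ for the largest absolute subdeterminant of $A$. The formulation of [12] is of this kind.

We show that the threshold for polynomial size lies at exponent 1 for both $k$ and $\log_2\Delta$. If they may be as large as $n^{1+\varepsilon}$, size $n^{O(1/\varepsilon)}$ suffices (Theorem 1). If either is limited to $n^{1-\varepsilon}$, formulations of the corresponding kind need worst-case size $n^{\Omega(\varepsilon^2\log n)}$ (Theorem 2). Up to the constant in the exponent, this is the size that suffices with no side constraints at all. Section 4 treats backlogging, approximation and short horizons.

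The closest earlier lower bounds concern path-like models. Fiorini and Pashkovich [3] bounded the size of uncapacitated flow formulations of matching and traveling salesman polytopes, and asked for bounds in the capacitated case. Tree-shaped patterns separate monotone branching programs from monotone circuits [7,9], and Jukna [8] separated incremental from general pure dynamic programs. We borrow the use of labelled trees from [7,9], and the splicing of paths at a common node from [3]. Lemma 2 is modelled on the fact that disjoint odd cycles multiply the subdeterminants of an incidence matrix [4]. Standard facts on total unimodularity are in [11].

## 2. Network formulation for SULS with few side constraints

We first recall the recursion. We then select a small set of subproblems to be linked by side constraints, and encode the remaining decisions as paths.

**Dynamic programming for SULS:** In this section, a *level* is a cumulative production amount in $\{0\}\cup\{d_{1k}:k\in\mathcal V\}$. Suppose that node $i$ is entered at level $\ell$. Its *options* are the levels $\ell'\ge d_{1i}$ such that either $\ell'=\ell$, or $\ell'=d_{1k}>\ell$ for some $k\in\mathcal V(i)$. An option determines
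$$(x_i,y_i,s_i)=(\ell'-\ell,\ [\ell'>\ell],\ \ell'-d_{1i}),$$
where brackets around a statement denote its indicator. By [6] (see also [12, Section 2]), $\mathrm{OPT}(c)=K(1,0)$, where
$$K(i,\ell)=\min_{\ell'}\Big\{\alpha_ix_i+\beta_iy_i+h_is_i+\sum_{j\in\mathcal C(i)}K(j,\ell')\Big\}.\tag{1}$$

**Shared subproblems:** Fix an integer $\theta\ge2$ and let $R=\lfloor\log_\theta n\rfloor$. Order the children of each node so that one with the most descendants is last. The *class* of $i$ is $\lfloor\log_\theta|\mathcal V(i)|\rfloor$, and a *cluster* is a maximal connected set of nodes of one class.

A node is *special* if it lies in its parent's cluster and is not a last child. A pair $(i,\ell)$ is *shared* if $i$ is special and $\ell=d_{1k}$ for a descendant $k$ of the top node of the cluster of $i$.

The leaves of a cluster have disjoint sets of descendants, so there are at most $\theta-1$ of them. The last sibling of a special node lies in the same cluster. Hence a cluster has at most $\theta-2$ special nodes. The tops of different clusters of one class also have disjoint sets of descendants. Thus there are at most $(\theta-2)(R+1)n$ shared pairs.

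**The formulation:** We build one acyclic network for each pair $\sigma=(i_0,\ell_0)$ that is shared or equal to $(1,0)$. It records a depth-first traversal of $\mathcal V(i_0)$ that enters $i_0$ at level $\ell_0$. On entering a node $i$ at level $\ell$, the traversal acts as follows.

- If $i\ne i_0$ and $(i,\ell)$ is shared, it *calls* $(i,\ell)$ and skips $\mathcal V(i)$.
- Otherwise it chooses an option at $i$.

Its state consists of $i$, $\ell$ and the levels chosen at the *pending* ancestors. These are the proper ancestors of $i$ in $\mathcal V(i_0)$ whose child towards $i$ is not last. The state and the action determine the next state. The network has the reachable states and a sink as its nodes, and the actions as its arcs.

We send one unit of flow through the network of $(1,0)$. For each shared $\sigma$, we add an arc with flow $\lambda_\sigma$ from the sink of its network to the initial state, and the side constraint
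$$\lambda_\sigma=\text{total flow on the arcs that call }\sigma.\tag{2}$$
The map $\pi$ adds up the vectors $(x_i,y_i,s_i)$ of the option arcs, weighted by their flows.

**Theorem 1.** *For every instance and every integer $\theta\ge2$, this is an exact network formulation and an exact integer formulation, with*
$$m\le(n+1)^{2R+7},\qquad k\le(\theta-2)(R+1)n,\qquad\Delta\le m^k.$$

**Proof.** To count states, fix $\sigma$ and $i$. Consider a pending ancestor $u\neq i^-$, and let $u'$ be its child towards $i$. For at most $R$ such ancestors, $u'$ has a lower class than $u$. For the others, $u'$ is special and was not called. Then the traversal has made no setup in the cluster of $u$ at or above $u$, because such a setup would have made the pair at $u'$ shared. So all ancestors of this second type in one cluster have the same level.

The path to $i$ meets at most $R+1$ clusters. Including $\ell$, at most $2R+2$ levels therefore determine the state. There are at most $(n+1)^2$ choices of $\sigma$, $n$ choices of $i$, and $n+1$ actions per state. This gives the bound on $m$. Expanding a subdeterminant along the rows (2), whose entries are $0,\pm1$, gives $\Delta\le m^k$.

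For exactness, give each option arc its cost as length, and each arc calling $\sigma'$ the length $K(\sigma')$. By (1), a shortest path through the network of $\sigma$ has length $K(\sigma)$. Summing over all networks and using (2), every feasible $z$ satisfies
$$c\cdot\pi(z)+\sum_\sigma\lambda_\sigma K(\sigma)\ \ge\ K(1,0)+\sum_\sigma\lambda_\sigma K(\sigma).$$
Equality holds for the integer solution that uses a shortest path for $(1,0)$ and, recursively, for each pair that is called. ∎

Taking $\theta=\lceil n^{\varepsilon/2}\rceil$ gives $m\le(n+1)^{4/\varepsilon+7}$, with $k$ and $\log_2\Delta$ at most $n^{1+\varepsilon}$ for large $n$. Taking $\theta=2$ gives a shortest path formulation of size $n^{O(\log n)}$.

## 3. Lower bounds for SULS

We first build an instance from $t$ copies of a gadget. We then show that on some copy the side constraints, or the large subdeterminants, can be eliminated. Finally, we show that on this copy a single variable must encode almost a whole inventory history.

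**The instances:** Let $\mathcal H$ be the complete $D$-ary tree of height $H\ge1$, with node set $U$. A *labelling* $X$ gives each $v\in U$ a label $a_v\in\{1,\dots,N\}$ and a port $p_v\in\{1,\dots,P\}$. Let $\Omega$ be the set of labellings. For $v$ of depth $j$, put $\ell_v(X)=jN+a_v$. Let $L=(H+1)N$.

A gadget is built on one of two *skeletons*. In each, $X$ assigns to every $v\in U$ a skeleton node $v[X]$ and a *setup node*. For the root of $\mathcal H$, both are the skeleton root.

- The *long skeleton* replaces each edge $(v^-,v)$ of $\mathcal H$ by a path with $P$ nodes below $v^-$, the last being $v$. Their *rank* is the depth of $v$ in $\mathcal H$. We put $v[X]=v$, and the setup node is the $p_v$-th node of this path.
- The *short skeleton* is the complete $DP$-ary tree of height $H$, with children indexed by pairs. Rank is depth. If $v$ is the $j$-th child of $v^-$, then $v[X]$ is the child $(j,p_v)$ of $v^-[X]$. It is also the setup node.

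Skeleton nodes have demand zero. Each skeleton node $u$ receives $L$ further children $(u,1),\dots,(u,L)$, called *probes*, where $(u,\ell)$ has demand $\ell$. Paths with zero demand are appended to the probes to give all scenarios the same length. The instance consists of a root with demand 1 and $t$ gadgets below it.

A gadget *follows* $X$ if it raises its inventory to $\ell_v(X)$ at the setup node of each $v$, and produces at no other skeleton node. We write $s_u(X)$ for the resulting inventory. A gadget is *idle* if its skeleton produces nothing. In both cases, probes produce their shortfall and the appended paths produce nothing.

Let $\xi^0$ be the plan with all gadgets idle. Let $\xi^i(X)$ be the plan in which gadget $i$ follows $X$ and the others are idle. In these plans the root produces one unit, and setups occur exactly where production is positive.

For a skeleton node $u$ and $0\le\ell\le L$, define
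$$\delta_{u\ell}=y_{(u,\ell+1)}-y_{(u,\ell)},\qquad\text{where } y_{(u,0)}=0,\ y_{(u,L+1)}=1.$$
On the above plans, $\delta_{u\ell}=[s_u=\ell]$. Through $\pi$, we regard $\delta_{u\ell}$ as an affine function of $z$.

**Lemma 1.** *From any exact formulation of this instance, columns can be deleted so that the following hold.*

*(a) Each of the plans $\xi^0$, $\xi^i(X)$ has a preimage in $Q$, called its lift. In an integer formulation the lift can be chosen integer.*

*(b) Each $\delta_{u\ell}$ is nonnegative on $Q$. If $u$ is not a skeleton root, then $\delta_{u\ell}-\delta_{u^-\ell}$ is nonnegative throughout $Q$ or nonpositive throughout $Q$.*

**Proof.** Let $\mathcal D$ be the convex hull of the plans plus the nonnegative orthant. Exactness gives $\pi(Q)\subseteq\mathcal D$.

Let $\xi$ be one of the listed plans. We claim that no other plan has its support inside that of $\xi$. A skeleton inventory that is zero in $\xi$ is fixed by the support. If it equals $\ell>0$, it is fixed by $x_{(u,\ell)}=s_{(u,\ell)}=0$. The support and the constraints of SULS then fix all other variables. Hence $\xi$ is a vertex of $\mathcal D$, and so it is the unique minimizer over $\mathcal D$ of some $c\ge0$. This gives (a).

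Since $y_{(u,\ell)}=0$ forces $s_u\ge\ell$, the mixing inequality (cf. [1])
$$s_u+\sum_{\ell=1}^Ly_{(u,\ell)}\ge L\tag{3}$$
is valid for $\mathcal D$. A plan attains equality only if $s_u\in\{0,\dots,L\}$ and $y_{(u,\ell)}=[s_u<\ell]$ for all $\ell$. Consider the face on which all inequalities (3) are tight. For $u$ of rank $j\ge1$, the inequality
$$y_u\ge y_{(u^-,jN+1)}-y_{(u,jN+1)}\tag{4}$$
is valid on this face, because on its plans the right side equals $[s_{u^-}\le jN<s_u]$.

Let $\mathcal F$ be the face on which (4) is also always tight. It contains the listed plans. Each plan in $\mathcal F$ has $s_u=s_{u^-}$ or $s_{u^-}\le jN<s_u$. The probe setups of any point of $\mathcal F$ are a convex combination of those of such plans. So the signs in (b) hold on $\mathcal F$, the difference being nonnegative for $\ell>jN$ and nonpositive otherwise. Finally, $Q\cap\pi^{-1}(\mathcal F)$ is a face of $Q$, and is therefore obtained by deleting columns. ∎

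We will use the following consequence of linear programming duality.

(∗) If an affine function $\varphi$ has minimum zero on $Q$, there is a vector $r\ge0$ with $\varphi(z)=r\cdot z$ whenever $Az=b$. This $r$ vanishes on the support of every point of $Q$ at which $\varphi=0$.

**Reduction to one gadget:** A *model* of a set $\Omega'\subseteq\Omega$ consists of a subspace $\mathcal L\subseteq\mathbb R^E$, nonnegative vectors $z(X)\in\mathcal L$ for $X\in\Omega'$, and nonnegative vectors $r_{u\ell}\in\mathbb R^E$ for the nodes $u$ of one skeleton and $1\le\ell\le L$. We say that $g$ is *carried* by $\mathcal X\subseteq\Omega'$ if its support lies in $\bigcup_{X\in\mathcal X}\operatorname{supp}z(X)$. A model must satisfy three conditions.

- (M1) $r_{u\ell}\cdot z(X)=[s_u(X)=\ell]$.
- (M2) For $g\in\mathcal L$, the sum $\mu(g)=\sum_\ell r_{u\ell}\cdot g$ does not depend on $u$.
- (M3) Let $g\in\mathcal L$ be carried by $\mathcal X$, and let $u$ not be the root. If no $X\in\mathcal X$ has a setup at $u$ with $\ell\in\{s_{u^-}(X),s_u(X)\}$, then $r_{u\ell}\cdot g=r_{u^-\ell}\cdot g$.

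In a *cycle model*, $\mathcal L$ is the circulation space of a digraph, each $z(X)$ is a multiple of a directed cycle, and these cycles have a common node.

In a *unimodular model*, all $z(X)$ and $r_{u\ell}$ are integer, and there is an index $e_0$ with $\mu(g)=g_{e_0}$ on $\mathcal L$. Moreover, $\mathcal L$ is the kernel of an integer matrix that is totally unimodular once column $e_0$ is removed.

**Lemma 2.** *An exact network formulation of size $m$ with $k<t$ yields a cycle model. An exact integer formulation of size $m$ with $\Delta<2^t$ yields a unimodular model. In both cases $|E|\le m$ and $|\Omega'|\ge|\Omega|/m$.*

**Proof.** Apply Lemma 1. For $0\le i\le t$, let $J_i$ be the union of the supports of the lifts of $\xi^0$ and of all $\xi^j(X)$ with $j\le i$.

Every $i\ge1$ gives a model of $\Omega$, as follows. Put $J=J_{i-1}$ and $E=J_i\setminus J$. Let $\mathcal L$ be the projection of $\ker A_{J_i}$ onto $\mathbb R^E$, and let $z(X)$ be the restriction to $E$ of the lift of $\xi^i(X)$. Subtracting the lift of $\xi^0$ shows that $z(X)\in\mathcal L$.

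Take $r_{u\ell}$ from (∗), applied to $\delta_{u\ell}$ in gadget $i$. It vanishes on $J$, because gadget $i$ is idle in the plans that define $J$. Its restriction to $E$ therefore satisfies (M1). For (M3), extend $g$ to a vector of $\ker A_{J_i}$ and apply (∗) to $\pm(\delta_{u\ell}-\delta_{u^-\ell})$. This function vanishes on the plans $\xi^i(X)$, $X\in\mathcal X$, and on the plans that define $J$. For $\ell=0$ it vanishes on all listed plans. Together with $\sum_{\ell=0}^L\delta_{u\ell}=1$, this gives (M2). It remains to choose $i$.

*Network formulations.* Let $A'$ be the incidence matrix and $A''$ the side rows. The spaces $A''(\ker A'_{J_i})$ are nested and have dimension at most $k<t$. Choose $i$ for which the space equals its predecessor. Then every vector of $\ker A'_{J_i}$ can be corrected by a vector of $\ker A'_J$ so that the side rows vanish on it. Thus $\mathcal L$ is the circulation space of the digraph with arc set $J_i$ and with $J$ contracted.

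Decompose $z(X)$ into directed cycles. Since $\mu(z(X))=1$, some cycle $g$ has $\mu(g)>0$. By nonnegativity, $r_{u\ell}\cdot g=0$ for $\ell\ne s_u(X)$. By (M2), we may replace $z(X)$ by $g/\mu(g)$. Let $\Omega'$ consist of the labellings whose cycles contain a most frequently used arc.

*Integer formulations.* For a set $I$ of columns, let $\Lambda_I$ be the lattice they generate. Let $\iota(I)$ be the largest index $[\Lambda_I:\Lambda_{I_0}]$ over maximal independent subsets $I_0\subseteq I$. Projecting onto rows that make $A_{I_0}$ square and nonsingular shows that $1\le\iota(I)\le\Delta$. Hence we can choose $i$ with $\iota(J_i)<2\iota(J)$.

Let $W$ be the span of the columns in $J$, and let bars denote images modulo $W$. Let $I_0\subseteq J$ attain $\iota(J)$. For any $I\subseteq E$ that is a basis of the columns in $E$ modulo $W$,
$$\iota(J_i)\ \ge\ [\Lambda_{J_i}:\Lambda_{I_0\cup I}]\ =\ [\Lambda_{J_i}\cap W:\Lambda_J]\cdot\iota(J)\cdot[\bar\Lambda_E:\bar\Lambda_I].$$
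So the first and last factors both equal 1.

Express the columns in $E$, modulo $W$, in one such basis. The resulting matrix $B$ has kernel $\mathcal L$ and contains an identity matrix. Since the last factor is always 1, $B$ is integer and all its bases have determinant $\pm1$. Thus $B$ is totally unimodular.

Since the first factor is 1, every integer vector of $\mathcal L$ extends to an integer vector of $\ker A_{J_i}$. As $\delta_{u\ell}$ has integer coefficients, $r_{u\ell}$ takes integer values on $\mathcal L\cap\mathbb Z^E$. It therefore agrees on $\mathcal L$ with an integer vector $r'$ supported on the nonbasic columns. The system $B^\top\eta\le r'$ is feasible because $r_{u\ell}\ge0$, so it has an integer solution. Replace $r_{u\ell}$ by the nonnegative integer vector $r'-B^\top\eta$, which has the same values on $\mathcal L$.

Now let $r=\sum_\ell r_{u\ell}$, where $u$ is the skeleton root. Since $r\cdot z(X)=1$, exactly one index $e$ has $r_ez_e(X)>0$, and there $r_e=z_e(X)=1$. Let $e_0$ be the most frequent such index, and let $\Omega'$ be the set of labellings that give $e_0$. After deleting the columns that $\Omega'$ does not use, we have $\mu(g)=g_{e_0}$. ∎

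**A limit on shared variables:** Let $w\in U$ be a proper ancestor of a leaf $f$. Two labellings are *apart* on the path from $w$ to $f$ if their labels differ at all its nodes and their ports differ at all its nodes except possibly $w$.

**Lemma 3.** *In a model, let $g\in\mathcal L$ be carried by $\mathcal X\cup\mathcal Y$. Suppose that $f[X]$ is the same for all $X\in\mathcal X$, and that each member of $\mathcal X$ is apart from each member of $\mathcal Y$ on the path from $w$ to $f$. Then the two families have no common inventory value at any node from $w[X]$ to $f[X]$, and*
$$\sum_{\ell\in\ell_w(\mathcal X)}r_{w[X],\ell}\cdot g=\sum_{\ell\in\ell_f(\mathcal X)}r_{f[X],\ell}\cdot g .$$

**Proof.** In the long skeleton, different labels give different inventories, and different ports give different setup nodes. In the short skeleton, a member $Y$ of $\mathcal Y$ has no setup on the path below $w[X]$. Its inventory along the path is $\ell_v(Y)$, where $v$ is $w$ or an ancestor of $w$. In both cases the first assertion follows, and at each node below $w[X]$ one of the two families has no setup.

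At a node $u$ of the path, sum $r_{u\ell}\cdot g$ over the distinct inventory values of $\mathcal X$, and separately over those of $\mathcal Y$. By (M1) and (M2), the two sums add up to $\mu(g)$. By (M3), the sum of a family with no setup at $u$ is the same at $u^-$ and $u$. Hence both sums are constant along the path. ∎

Draw $X$ uniformly from $\Omega'$. Given $X$, draw independently for each leaf $f$ an index $e_f\in E$ with
$$\Pr[e_f=e\mid X]=\big(r_{f[X],\ell_f(X)}\big)_e\,z_e(X).$$
If two labellings $X$ and $Y$ can give the same $e_f$, then (M1) shows that $Y$ has inventory $\ell_f(X)$ at $f[X]$. Hence
$$e_f\text{ determines both }f[X]\text{ and }a_f.\tag{5}$$

A *spider* consists of a node $w\in U$ and leaves $f_1,\dots,f_S$ below distinct children of $w$, where $S\ge2$. Its $i$-th *leg* is the path from $w$ to $f_i$. Given $X$ and the indices $e_f$, draw $Y_1,\dots,Y_S$ independently, $Y_j$ from the conditional distribution of $X$ given $e_{f_j}$ alone. Call $j$ *clean* if, for every $i\ne j$, the labelling $Y_j$ is apart from both $X$ and $Y_i$ on leg $i$.

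**Lemma 4.** *In a cycle model or a unimodular model, the expected number of clean indices of any spider is at most 2.*

**Proof.** Fix $X$, and write $r^0=r_{w[X],\ell_w(X)}$ and $r^i=r_{f_i[X],\ell_{f_i}(X)}$.

*Unimodular models.* Suppose that $1,2,3$ are clean, and put $z=z(X)+z(Y_1)+z(Y_2)+z(Y_3)$. Then $z_{e_0}=4$. By total unimodularity, there is an integer $g\in\mathcal L$ with $g_{e_0}=2$ and $\lfloor z/2\rfloor\le g\le\lceil z/2\rceil$.

By (5), $w[Y_i]=w[X]$. The four labels at $w$ are distinct. So the integers $\lambda_0=r^0\cdot g$ and $\lambda_i=r_{w[X],\ell_w(Y_i)}\cdot g$ satisfy
$$\lambda_0+\lambda_1+\lambda_2+\lambda_3=\mu(g)=2.$$

For $i\le3$, the support of $r^i$ meets those of $z(X)$ and $z(Y_i)$ only in $e_{f_i}$, where all three vectors equal 1. By Lemma 3 and (M1), it misses the supports of the other two summands of $z$. Thus $z_{e_{f_i}}=2$ and $r^i\cdot g=1$. Lemma 3 with $\mathcal X=\{X,Y_i\}$ gives $\lambda_0+\lambda_i=1$. The four equations imply $2\lambda_0=1$, a contradiction.

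*Cycle models.* Traverse the cycle of $X$ from the common node $o$. Let $\tau_i$ be the sum of $r^i_e-r^0_e$ over the arcs traversed so far, and put
$$\Phi=\max_{1\le i\le S}\tau_i+\min_{1\le i\le S}\tau_i .$$
By (M1), $\Phi$ is zero at both ends of the traversal. An arc $e$ decreases it by at most $2r^0_e$.

Call an arc $e$ of this cycle *$j$-common* if it also lies on the cycle of some $Y\in\Omega'$ that is apart from $X$ on every leg $i\ne j$. Then $r^0$ and all $r^i$ with $i\ne j$ vanish on the cycle of $Y$. Follow the cycle of $X$ from $o$ to the tail of $e$, and return to $o$ along the cycle of $Y$. Applied to this circulation, Lemma 3 shows that $\tau_i=0$ at the tail of $e$ for all $i\ne j$. Therefore $\Phi=\tau_j$ just before and just after $e$, and $\Phi$ increases by $r^j_e=\sum_{i=1}^Sr^i_e$.

Summing over the cycle gives
$$\sum_{j=1}^S\ \sum_{e\ j\text{-common}}r^j_e\,z_e(X)\ \le\ 2\,r^0\cdot z(X)=2.$$
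If $j$ is clean, then $e_{f_j}$ is $j$-common. So the left side bounds the expected number of clean indices given $X$. ∎

**Counting the variables:** We now deduce that, for a typical leaf $f$, the index $e_f$ nearly determines all labels above $f$.

**Lemma 5.** *Let $0<\varepsilon,\gamma<1$, $S=\lceil12/\varepsilon\rceil$ and $D=\lceil40S/(\gamma\varepsilon)\rceil$. Suppose that $N^{\varepsilon/4}\ge2S^2$ and $2|U|N^\gamma\le P\le N$. If there is a cycle model or a unimodular model with $|E|\le m$ and $|\Omega'|\ge|\Omega|/m$, then $m\ge N^{(1-\varepsilon)H}$. If moreover $\Omega'=\Omega$, then $m\ge N^{1+(1-\varepsilon)H}$.*

**Proof.** We may assume that $m\le N^{2H}$.

Fix a leaf $f$. Given $e_f$, guess the most probable value of each label and each port. Let $G$ be the number of correct guesses, and let $g(f,v)$ be the expected number of correct guesses at $v$. For fixed guesses and $X$ uniform on $\Omega$, the mean of $N^{\gamma G}$ is at most $(1+N^\gamma/P)^{2|U|}\le\exp(1)$. Restricting to $\Omega'$ and summing over the values of $e_f$ multiplies this bound by at most $m^2$. By Jensen's inequality,
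$$\sum_{v\in U}g(f,v)\le\frac{1+2\ln m}{\gamma\ln N}\le\frac{5H}{\gamma}.\tag{6}$$

For a proper ancestor $w$ of $f$, call a value of $a_w$ *unlikely* if its conditional probability given $e_f$ is below $S^{-2}$. Let $q(f,w)$ be the probability that $a_w$ takes an unlikely value.

In a spider, the label of $Y_j$ at $w$ is unlikely with probability $q(f_j,w)$. With probability at most $1/S$, it is unlikely and also equals the label of $X$ or of another $Y_i$. At a node $v\ne w$ of another leg $i$, the probability that $Y_j$ shares a label or port with $X$ or $Y_i$ is at most $2g(f_j,v)$. Summing over these nodes $v$, we get
$$\Pr[j\text{ is clean}]\ge q(f_j,w)-\frac1S-2\sum_vg(f_j,v).\tag{7}$$

Choose the spider at random: first a depth in $\{0,\dots,H-1\}$, then $w$ at that depth, then $S$ distinct children, and then a leaf below each, all uniformly. Then $f_j$ is a uniform leaf and $w$ is a uniform proper ancestor of it. Given $f_j$, a fixed node $v$ occurs in the sum in (7) with probability at most $S/(DH)$. Indeed, $w$ must be the lowest common ancestor of $f_j$ and $v$, and its child towards $v$ must be chosen. By Lemma 4, (6) and (7), the average $\bar q$ of $q(f,w)$ satisfies
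$$\bar q\le\frac3S+\frac{10S}{\gamma D}\le\frac\varepsilon2 .$$

Let $\operatorname{Ent}$ denote entropy, with natural logarithms. Given $e_f$, at most $S^2$ values of $a_w$ are not unlikely. Hence
$$\operatorname{Ent}(a_w\mid e_f)\le\ln(2S^2)+q(f,w)\ln N.$$
Let $\mathbf a_f$ be the list of labels from the root to $f$. Using (5) and averaging over the leaves, we obtain
$$\operatorname{avg}_f\operatorname{Ent}(\mathbf a_f)\le\ln m+\tfrac34\varepsilon H\ln N.\tag{8}$$

If $\Omega'=\Omega$, the left side is $(H+1)\ln N$, which gives the second claim. In general, choose one leaf below each child of the root. The $DH$ nonroot labels on their paths take any given values with probability at most $mN^{-DH}$. By subadditivity, the left side of (8) is at least
$$H\ln N-\frac{\ln m}D\ge\Big(1-\frac\varepsilon4\Big)H\ln N.$$
This gives the first claim. ∎

**Theorem 2.** *There are constants $c_0,n_0>0$ such that, for all integers $t\ge1$ and $n\ge n_0t$, some SULS instance with at most $n$ nodes has the following property. Every exact network formulation with fewer than $t$ side constraints, and every exact integer formulation with $\Delta<2^t$, has size at least*
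$$(n/t)^{c_0\log(n/t)}.$$

**Proof.** Use the long skeleton with $\varepsilon=\gamma=1/2$ and $P=N=\lfloor(n/t)^{1/7}\rfloor$. Take $D$ from Lemma 5, and let $H$ be maximal subject to $2|U|\le\sqrt N$. Then $H=\Theta(\log N)$.

For large $N$, the size of a skeleton, the number $L$ and the number of periods are each at most $N^2$. So the instance has at most $tN^7\le n$ nodes. Lemmas 2 and 5 give $m\ge N^{H/2}$. ∎

The choice $t=\lfloor n^{1-\varepsilon}\rfloor+1$ gives the bound $n^{\Omega(\varepsilon^2\log n)}$ stated in the introduction. Theorem 2 also shows that exact formulations of polynomial size need, in the worst case, $k\ge n/2^{O(\sqrt{\log n})}$ if they are networks with side constraints, and $\log_2\Delta\ge n/2^{O(\sqrt{\log n})}$ if they are integer.

## 4. Variants and special cases

**SULS with backlogging:** Theorem 2 also holds when the model has nonnegative backlog variables with their own costs. The listed plans have no backlog, so they are still determined by their supports. In Lemma 1 we pass to the face with zero backlog before imposing (3). The rest of the proof is unchanged.

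**Approximate formulations:** Theorem 2 also holds if exactness is replaced by the following two conditions. First, $\pi(Q)$ lies in the convex hull of the plans. Second, for every $c\ge0$ the optimum is at most a finite multiple of $\mathrm{OPT}(c)$, the optimum being taken over integer points in the integer case.

To see this, let $\xi$ be a listed plan. Give cost 1 to the variables that vanish at $\xi$ and cost 0 to the others. Then $\xi$ is the only point of the convex hull with cost zero, so it has a lift. Thus Lemma 1 still holds, and exactness was used nowhere else.

**SULS with a fixed number of periods:** The instances of Theorem 2 have long horizons. The short skeleton gives bounds for fixed $T$, and determines the exponent when $\Delta=1$.

**Theorem 3.** *Fix $T\ge3$ and $\varepsilon>0$. There is a constant $n_0$ such that the following hold for instances with $T$ periods and at most $n$ nodes.*

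*(a) Every instance has an exact shortest path formulation of size at most $2(n+1)^{T-1}$. It is an integer formulation with $\Delta=1$.*

*(b) For $n\ge n_0$, some instance requires size at least $n^{T-1-\varepsilon}$ in every exact integer formulation with $\Delta=1$.*

*(c) For $T\ge4$, $t\ge1$ and $n\ge n_0t$, some instance requires size at least $(n/t)^{T-3-\varepsilon}$ in every exact network formulation with $k<t$ and in every exact integer formulation with $\Delta<2^t$.*

**Proof.** For (a), use Theorem 1 with $\theta=2$. A state is determined by its node $i$ and the levels at the proper ancestors of $i$, and it has at most $1+|\mathcal V(i)|$ options. So period $j$ contributes at most $2n(n+1)^{j-1}$ arcs. A leaf has only one option, so the arcs of leaves can be merged into the arcs that precede them. Summing over $j\le T-1$ gives the bound.

For (b) and (c), use the short skeleton. Set both parameters of Lemma 5 equal to a small constant $\gamma$, and let $P=\lceil2|U|N^\gamma\rceil$. For fixed $H$, a gadget has $H+2$ periods and $O(N^{1+\gamma H})$ nodes.

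For (c), take $H=T-3$ and $N=\Theta\big((n/t)^{1/(1+\gamma H)}\big)$. Lemmas 2 and 5 give $m\ge N^{(1-\gamma)H}$, which suffices when $\gamma$ is small.

For (b), let the instance be a single gadget with $H=T-2$ and $N=\Theta(n^{1/(1+\gamma H)})$. Lemma 1 holds with the same proof. Since $A$ is totally unimodular, the dual solutions in (∗) can be chosen integer, which gives integer vectors $r_{u\ell}$ for $\ell\ge1$.

Delete the columns used by no lift of a labelling. Put $\mathcal L=\ker[A\mid-b]$, with last index $e_0$. Append a 1 to each lift and a 0 to each $r_{u\ell}$. Then (M1) and (M3) follow from (∗). By (∗), each $\delta_{u0}$ now vanishes on $\{z:Az=b\}$, so $\sum_{\ell\ge1}r_{u\ell}\cdot g=g_{e_0}$ on $\mathcal L$. We thus have a unimodular model of all of $\Omega$. Lemma 5 gives $m+1\ge N^{1+(1-\gamma)H}$, which suffices when $\gamma$ is small. ∎

Our lower bounds in terms of side constraints allow arbitrary real data. Those in terms of $\Delta$ use the integrality of the lifts and of the setup coefficients, and we have not proved them without that assumption.
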